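# The nonsmooth Morse-Sard theorem for functions that are subanalytic on curves or hypersurfaces

Claude

*Autonomous unpublished manuscript*

**Abstract** A continuous subanalytic function has countably many lower critical values, and is therefore constant on every connected set of lower critical points. We ask what remains true if the function is only assumed subanalytic on each compact subanalytic set of dimension at most $k$. For locally Lipschitz functions on $\mathbb R^n$, $n\ge2$, we determine all possible sets of critical values. If $1\le k\le n-2$, every $F_\sigma$ set occurs, and the function may increase along a segment of critical points. If $k=n-1$, exactly the meager $F_\sigma$ sets occur: the function is constant on connected critical sets, although almost every real number may be a critical value. We also construct a Lipschitz function on $\mathbb R^3$, analytic along every analytic arc, for which every real number is a lower critical value. For Fréchet critical values, in contrast, continuity and $k=1$ already imply countability.

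**Key words** Critical value, limiting subdifferential, Morse-Sard theorem, subanalytic function, arc-analytic function, separate analyticity.

**AMS Subject Classification** *Primary* 49J52; *Secondary* 32B20, 32D15, 58K05

## 1 Introduction

A point $x$ is lower critical for a function $f$ if the limiting subdifferential $\partial f(x)$ contains $0$. Bolte, Daniilidis and Lewis [7] proved that a continuous subanalytic function is constant on each connected component of its lower critical set, and has countably many lower critical values. Their argument follows the function along subanalytic paths. One may therefore ask whether subanalyticity is needed only along such paths, or on sets of some intermediate dimension.

A simple example shows what can go wrong. Put $\varphi(z)=z_1\max\{0,1-\|z\|^2\}^2$, let $(t_j)$ be a dense sequence in $[0,1]$, and define on $\mathbb R^3$

$$f(x)=x_1-\sum_{j\ge1} r_j\,\varphi\Big(\frac{x-a_j}{r_j}\Big),\qquad a_j=(t_j,1/j,e^{-j}),\quad r_j=e^{-3j}. \tag{1}$$

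This function is Lipschitz and $\nabla f(a_j)=0$. It thus increases along the segment $[0,1]\times\{(0,0)\}$, all of whose points are lower critical. Yet a compact subanalytic curve meets only finitely many of the bumps (Lemma 7), so $f$ is subanalytic on it.

Call a function *$k$-subanalytic* if it is subanalytic on every compact subanalytic set of dimension at most $k$. Our purpose is to find how far $k$ can be lowered from $n$ in each conclusion of [7].

The theorem of [7] has been extended to Clarke critical points of Lipschitz functions [8], to stratifiable functions [9] and to tame set-valued mappings [12]. These results assume a structure on the whole graph. Other nonsmooth Sard theorems rest on smooth selections or Taylor expansions [1, 2], while path differentiability alone is insufficient [17]. Testing on small sets is a familiar theme in real analytic geometry. Analyticity can be checked on surfaces [6]. A function that is analytic along all analytic arcs is analytic on a dense open set [16], but need not be continuous [5] or subanalytic [15]. We know of no earlier study of critical values under hypotheses of this kind.

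Section 2 collects the tools. The examples are given in Theorems 9 and 10. In the second, the function is analytic off a line and along every analytic arc. We then prove the matching positive results. Theorem 12 shows that a continuous $1$-subanalytic function has countably many Fréchet critical values. Curves therefore suffice in the subdifferentially regular case [7, Corollary 11]. Theorem 14, the hardest step, shows that a locally Lipschitz $(n-1)$-subanalytic function has a meager set of Clarke critical values. No stratification of such a function is available, and we work instead with holomorphic continuation and finite-dimensional families of arcs. The outcome is Theorem 15:

> For locally Lipschitz $k$-subanalytic functions on $\mathbb R^n$, $n\geq 2$, the possible sets of lower critical values are the $F_\sigma$ sets if $1\le k\le n-2$, the meager $F_\sigma$ sets if $k=n-1$, and the countable sets if $k=n$.

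In particular, the equivalence in [7, Theorem 15] between constancy on critical components and the Łojasiewicz inequality breaks down at $k=n-1$ (Remark 1).

## 2 Preliminaries

Functions are finite-valued and manifolds are second countable. "Analytic" means real-analytic. Polydiscs are open. A polydisc is *real* if its center is real, and *rational* if its radii and the real and imaginary parts of its center are rational.

### 2.1 Elements from real and complex analytic geometry

**Definition 1 ($k$-subanalyticity)** Let $U\subset\mathbb R^n$ be open. A continuous function $f:U\to\mathbb R$ is *$k$-subanalytic* if the graph of $f|_T$ is subanalytic for every compact subanalytic set $T\subset U$ with $\dim T\le k$. We write $\Omega(f)$ for the open set of points near which $f$ is analytic.

For $k=n$ and $U=\mathbb R^n$ this is ordinary subanalyticity. If $f$ is $k$-subanalytic and $\phi$ is an analytic map into $U$, then $f\circ\phi$ is $k$-subanalytic.

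We use the Łojasiewicz inequality, curve selection and the basic properties of dimension [3], together with the following classical facts.

- **(Puiseux expansion)** A continuous subanalytic function $g$ on $[0,1]$ is analytic off a finite set. For some integer $q\ge1$, the function $g(s^q)$ is given by a convergent power series for small $s\ge0$.
- **(analytic sets)** The common zero set of a family of analytic functions on a box is a countable union of analytic submanifolds. These have positive codimension unless all the functions vanish identically.
- **(analytic Sard theorem)** An analytic function on an analytic manifold has countably many critical values.

**Proposition 2 (uniformization)** *Let $g$ be continuous and subanalytic on a closed cube $Q\subset\mathbb R^m$. There are a compact analytic $m$-manifold $M$ and an analytic map $\pi$ of $M$ onto $Q$ such that $g\circ\pi$ is analytic. Moreover, in suitable coordinates centered at any point of $M$, the Jacobian determinant of $\pi$ is a monomial times a nonvanishing function.*

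This follows by applying [3, Theorem 0.1] to the graph of $g$, discarding the components whose image in $Q$ is nowhere dense, and monomializing the Jacobian by [4, Theorem 1.10].

**Proposition 3 (cross theorem)** (Bernstein, Siciak; see [13, 18]) *Let $D\subset\mathbb C^p$ and $G\subset\mathbb C^q$ be polydiscs. Let each of $A\subset D$ and $B\subset G$ be a polydisc or a nonempty open box of the real subspace. Suppose a function on $(A\times G)\cup(D\times B)$ is holomorphic on $\{a\}\times G$ and on $D\times\{b\}$ for all $a\in A$, $b\in B$. Then it extends holomorphically to a neighborhood of $(A\times G)\cup(D\times B)$.*

We shall repeatedly use a consequence of Montel's theorem. In a continuous family of functions, the parameters for which the function has a holomorphic extension to a given real polydisc, with a given bound, form a closed set.

The next lemma is a standard category argument; compare [16].

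**Lemma 4** *If $f$ is $1$-subanalytic on $U\subset\mathbb R^n$, then $\Omega(f)$ is dense in $U$.*

**Proof.** The case $n=1$ is clear. Let $V\times J\subset\mathbb R^{n-1}\times\mathbb R$ be a box in $U$. By induction, each $f(\cdot,t)$ has a bounded holomorphic extension to some real rational polydisc $D$ with $D\cap\mathbb R^{n-1}\subset V$. By Baire's theorem, one $D$ serves for all $t$ in an interval $J'\subset J$. Likewise, there are a real disc $G$ with $G\cap\mathbb R\subset J'$ and a box $A\subset D\cap\mathbb R^{n-1}$ such that $f(y,\cdot)$ extends to $G$ for all $y\in A$. Proposition 3 now applies. ◇

### 2.2 Elements from variational analysis

**Definition 5 (critical points)** Let $f$ be continuous near $a\in\mathbb R^n$.

(i) The Fréchet subdifferential $\hat\partial f(a)$ consists of the vectors $x^*$ such that $f(x)\ge f(a)+\langle x^*,x-a\rangle+o(\|x-a\|)$.

(ii) The limiting subdifferential $\partial f(a)$ consists of the limits of sequences $x_j^*\in\hat\partial f(x_j)$ with $x_j\to a$.

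(iii) If $f$ is locally Lipschitz, the Clarke subdifferential $\partial^\circ f(a)$ is the compact convex set with support function
$$f^\circ(a;v)=\limsup_{x\to a,\ r\downarrow0}\frac{f(x+rv)-f(x)}r .$$

The point $a$ is *Fréchet*, *lower* or *Clarke critical* if the corresponding set contains $0$. It is *upper critical* if it is lower critical for $-f$.

For a locally Lipschitz function, lower and upper critical points are Clarke critical, and these three critical sets are closed. Clarke criticality is invariant under $C^1$ changes of coordinates; see [10].

Let $Df(a)$ be the set of limits of $\nabla f(x_j)$ with $x_j\to a$ and $x_j\in\Omega(f)$.

**Lemma 6** *If $f$ is locally Lipschitz and $1$-subanalytic, then $\partial^\circ f(a)\subset\operatorname{conv}Df(a)$.*

**Proof.** The set $Df(a)$ is compact, and nonempty by Lemma 4. Fix $v\neq0$ and $c>\max\langle Df(a),v\rangle$. On a small ball about $a$ we have $\langle\nabla f,v\rangle\le c$ at all points of $\Omega(f)$. By the Kuratowski-Ulam theorem, $\Omega(f)$ is dense in each of a dense set of chords parallel to $v$. On such a chord $f$ is piecewise analytic, so $f(x+rv)-f(x)\le cr$ for $r\ge0$. By continuity this holds on all chords. Hence $f^\circ(a;v)\le c$. ◇

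## 3 Main results

### 3.1 The examples

The constructions use regions that a subanalytic set of positive codimension cannot enter. For an integer $N\ge1$ put

$$H_N^m=\{\eta\in\mathbb R^m:\ 0<|\eta_1|<1/N,\quad 0<|\eta_{i+1}|<|\eta_i|^N\ \ (1\le i<m)\}.$$

**Lemma 7** *A compact subanalytic set $T\subset\mathbb R^m$ with $\dim T<m$ is disjoint from $H_N^m$ for all large $N$.*

**Proof.** If $m=1$, then $T$ is finite. For $m\ge2$ write $\eta=(\eta',\eta_m)$, and set
$$T_1=\operatorname{cl}(T\setminus\{\eta_m=0\}),\qquad T'=\{0\}\cup\{\eta':(\eta',0)\in T_1\}.$$
Passing to the frontier lowers dimension, so $\dim T'<m-1$. By induction, $T'$ misses some $H_N^{m-1}$. The Łojasiewicz inequality gives $c,K>0$ with $|\eta_m|\ge c\operatorname{dist}(\eta',T')^K$ on $T_1$.

Suppose $\eta\in T\cap H_L^m$ with $L\ge4N$. The ball with center $\eta'$ and radius $|\eta_{m-1}|/2$ lies in $H_N^{m-1}$. Therefore
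$$c\,(|\eta_{m-1}|/2)^K\le|\eta_m|<|\eta_{m-1}|^L .$$
As $0<|\eta_{m-1}|<1/L$, this is impossible for large $L$. ◇

**Lemma 8** *Let $O\subset\mathbb R^n$ be open, and let $A\subset\operatorname{cl}O\setminus O$ be nonempty and compact. Assume that $A\cap\operatorname{cl}(T\cap O)=\emptyset$ for every compact subanalytic $T$ with $\dim T\le k$. Then there is a $k$-subanalytic function $f:\mathbb R^n\to\mathbb R$ such that:*

*(i) $f$ is Lipschitz, with a constant depending only on $n$, and is everywhere differentiable with nonzero gradient;*

*(ii) $f(x)=x_1$ if $x\in A$ or $\operatorname{dist}(x,A)\ge1$;*

*(iii) the lower, upper and Clarke critical sets of $f$ all equal $A$.*

**Proof.** Choose distinct points $a_j\in O$ that cluster at every point of $A$, with $d_j:=\operatorname{dist}(a_j,A)\le1/2$ and $d_j\to0$. Choose disjoint closed balls $B_j\subset O$ with centers $a_j$ and radii $r_j\le d_j^2$. Let $\varepsilon_j\in(0,1)$ tend to $0$. With $\varphi$ as in (1), set

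$$f(x)=x_1-\sum_j(1-\varepsilon_j)\,r_j\,\varphi\Big(\frac{x-a_j}{r_j}\Big).$$

The bumps have disjoint supports and a common Lipschitz constant, and (ii) holds. Since $|f(x)-x_1|\le4\operatorname{dist}(x,A)^2$, the gradient exists and equals $e_1$ on $A$. Off $A$ the function is $C^1$, and $\partial_1f>0$ because $\partial_1\varphi\le1$. On the other hand $\nabla f(a_j)=\varepsilon_je_1\to0$. This proves (i) and (iii).

A set $T$ as in the statement meets only finitely many $B_j$. On $T$, the function $f$ thus agrees with a semialgebraic function. ◇

**Theorem 9 (prescribed critical values)** *Let $C\subset\mathbb R$ be nonempty and compact.*

*(i) If $n\ge3$, there is a Lipschitz $(n-2)$-subanalytic function $f$ on $\mathbb R^n$ with critical set $C\times\{0\}$, on which $f(x)=x_1$.*

*(ii) If $n\ge2$ and $C$ is nowhere dense, there is a Lipschitz $(n-1)$-subanalytic function on $\mathbb R^n$ whose set of critical values is $C$.*

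*Here "critical" may mean lower, upper or Clarke critical.*

**Proof.** (i) Take $A=C\times\{0\}$ and $O=\mathbb R\times O'$, where
$$O'=\{\eta\in\mathbb R^{n-1}:\ 0<\eta_1<1,\quad 0<\eta_{i+1}<e^{-1/\eta_i}\ \ (1\le i<n-1)\}.$$
For every $N$, the points of $O'$ close to $0$ lie in $H_N^{n-1}$. If $\dim T\le n-2$, Lemma 7 applies to the projection of $T$ to $\mathbb R^{n-1}$. The hypothesis of Lemma 8 follows.

(ii) Define $\psi_1(t)=t$ and
$$\psi_{i+1}(t)=\int_0^{\psi_i(t)}\exp\big(-1/\operatorname{dist}(s,\psi_i(C))\big)\,ds\qquad(1\le i<n),$$
where the integrand is $0$ on $\psi_i(C)$. By induction, $\psi_i$ is an increasing homeomorphism of $\mathbb R$ and $\psi_i(C)$ is nowhere dense. Let $\psi=(\psi_1,\dots,\psi_n)$, $A=\psi(C)$ and
$$O=\bigcup_{t\notin C}\Big\{x:\ |x_i-\psi_i(t)|<\tfrac12\operatorname{dist}(\psi_i(t),\psi_i(C))\ \text{ for all } i\Big\}.$$
Then $A\subset\operatorname{cl}O\setminus O$.

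Fix $a=\psi(c)$ with $c\in C$. Let $x$ belong to the box of index $t$, and put $\delta_i=|\psi_i(t)-\psi_i(c)|$. We have
$$\tfrac12\delta_i<|x_i-a_i|<\tfrac32\delta_i,\qquad 0<\delta_{i+1}\le\delta_i\,e^{-1/\delta_i}.$$
So for every $N$, the points of $O$ close to $a$ lie in $a+H_N^n$. By Lemma 7, we may apply Lemma 8 with $k=n-1$. Finally $f(A)=C$. ◇

Taking $C=[0,1]$ in (i) gives a segment of critical points along which $f$ increases. In (ii), $C$ may have positive measure.

**Remark 1** In (ii), the value $f(a_j)$ is the first coordinate of $a_j$, and does not belong to $C$. We may therefore choose $\varepsilon_j\le\operatorname{dist}(f(a_j),C)^2$. Then
$$0<\|\nabla f(a_j)\|\le|f(a_j)-f(a)|^2\qquad\text{for all }a\in A.$$
Hence no inequality $|f(x)-f(a)|^\theta\le\rho\|x^*\|$, with $\theta<1$ and $x^*\in\partial f(x)$, holds near any critical point $a$. Still, $f$ is constant on the components of $A$, which are points.

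Cutting and pasting is not essential to these phenomena. The next proof uses the device of infinitely many blowings-up, which comes from Bierstone, Milman and Parusiński [5] and Kurdyka [15].

**Theorem 10 (an arc-analytic example)** *There is a Lipschitz function $f:\mathbb R\times\mathbb R^2\to\mathbb R$, analytic off the axis $\mathbb R\times\{0\}$, such that $f\circ\gamma$ is analytic for every analytic arc $\gamma$. It satisfies $f(t,0)=t$, and every point of the axis is lower and upper critical.*

**Proof.** Let $X_0=\mathbb R^2$, with coordinates $y=(u,v_0)$ and origin $p_0$. Let $X_{j+1}$ be the blowing-up of $X_j$ at $p_j$. Let $p_{j+1}$ be the origin of the chart $(u,v_{j+1})$ given by $v_j=u\,((j+1)!+v_{j+1})$. The increasing union $X$ of the surfaces $X_j\setminus\{p_j\}$ is an analytic manifold. The natural map $\sigma:X\to\mathbb R^2$ is an isomorphism over $\mathbb R^2\setminus\{0\}$.

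A nonzero analytic arc germ in $\mathbb R^2$ lifts to each $X_j$. If the lifts passed through every $p_j$, then $u\not\equiv0$ and $v_0=\sum_{j\ge1}j!\,u^j$ as formal series along the arc. This is impossible, since the series diverges. So the germ lifts to $X$.

Choose disjoint closed discs $\bar B(y_j,r_j)\subset\mathbb R^2\setminus\{0\}$ whose lifts to $X_k$ converge to $p_k$, for each $k$. Their lifts to $X$ form a locally finite family. Let $\chi$ be smooth, supported in the unit disc and equal to $1$ near $0$. The function
$$b(t,y)=-\sum_j r_j\,\chi\Big(\frac{y-y_j}{r_j}\Big)\sin\frac t{r_j}$$
is Lipschitz. The gradient of $t+b$ vanishes at the points $(2\pi lr_j,y_j)$, $l\in\mathbb Z$, and these cluster at every point of the axis.

By Grauert's embedding theorem [11], $X$ has an analytic Riemannian metric, and analytic functions on $\mathbb R\times X$ are dense in the fine $C^1$ topology. Let $J$ be the absolute value of the Jacobian of $\sigma$. Then $J^2$ is analytic and vanishes exactly on $\sigma^{-1}(0)$. Locally on $X$ we have
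$$J\le c\|\sigma\|,\qquad\|d(J^2)\|\le cJ,\qquad\|(d\sigma)^{-1}\|\le c/J, \tag{2}$$
the first inequality being inherited from the first blowing-up.

The function $g_0=b(t,\sigma(\cdot))/J^2$, extended by zero, is smooth on $\mathbb R\times X$. Choose an analytic approximation $g$ of $g_0$, and define $f$ by
$$f(t,\sigma(\xi))=t+J(\xi)^2g(t,\xi).$$
Put $R=f-t-b$. By (2), off the axis both $|R|/\|y\|^2$ and $\|\nabla R\|$ are at most $|g-g_0|+\|d(g-g_0)\|$ times a locally bounded function on $\mathbb R\times X$. We can thus arrange that $|R|\le\|y\|^2$, that $\|\nabla R\|\le1$ off the axis, and that $\|\nabla R(t,y_j)\|\le1/j$.

Then $f$ is Lipschitz, and each point of the axis is lower and upper critical. An analytic arc germ either lies in the axis or lifts to $\mathbb R\times X$. In both cases $f$ is analytic along it. ◇

### 3.2 Functions that are subanalytic on curves

The following lemma adapts the Laurent coefficient argument of the Hartogs extension theorem.

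**Lemma 11** *Let $f$ be $1$-subanalytic on $U\subset\mathbb R^n$. There are a countable family $\mathcal H$ of analytic functions on open boxes, and a countable union $S$ of analytic submanifolds of dimension less than $n$, with the following property. For each $a\in U\setminus S$ there is $h\in\mathcal H$, defined at $a$, such that*
$$f(a)=h(a)\qquad\text{and}\qquad\hat\partial f(a)\subset\{\nabla h(a)\}.$$

**Proof.** Consider an integer $q\ge1$, a vector $w\in\mathbb Q^n$, a rational $\rho>0$ and a real rational polydisc $D\subset\mathbb C^n$. Call these data *admissible* if $f(x+s^qw)$ is defined for $x\in D\cap\mathbb R^n$, $\rho<s<2\rho$, and extends to a holomorphic function
$$\Phi(x,s)=\sum_{j\in\mathbb Z}c_j(x)s^j\qquad\text{on }D\times\{\rho<|s|<2\rho\}.$$
The $c_j$ are real at real points. If $c_j\equiv0$ for all $j<0$, put $c_0$ in $\mathcal H$. Otherwise, put in $S$ the real zero set of one nonzero $c_j$ with $j<0$. Also put in $S$ the coincidence set of any two members of $\mathcal H$ that are not identical on their common domain.

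Fix $a\in U\setminus S$ and a ball $W\subset\mathbb R^n$. By Puiseux expansion and Baire's theorem, there are a ball $W'\subset W$, an integer $q$ and $\rho'>0$ such that, for all $w\in W'$, the function $s\mapsto f(a+s^qw)$ extends holomorphically from $[0,\rho')$ to $|s|<\rho'$. Lemma 4 provides $s_0\in(0,\rho')$ and a rational $w_0\in W'$ with $a+s_0^qw_0\in\Omega(f)$. By Proposition 3, there is a function $G$, holomorphic near $(0,w_0)$, such that $G(s,w)=f(a+s^qw)$ for real $w$ and $s\ge0$.

For a small $\rho$, and then a small $D\ni a$, the formula
$$\Phi(x,s)=G\big(s,\ w_0+(x-a)/s^q\big)$$
shows that $(q,w_0,\rho,D)$ is admissible. Since $\Phi(a,s)=G(s,w_0)$, we have $c_j(a)=0$ for $j<0$. As $a\notin S$, these coefficients vanish identically. Thus $\Phi$ extends across $s=0$, and $h=\Phi(\cdot,0)$ belongs to $\mathcal H$.

The identity $\partial_s\Phi=qs^{q-1}\langle\nabla_x\Phi,w_0\rangle$ holds for real $x$ and $\rho<s<2\rho$, hence everywhere. Integrating it gives $\Phi(a,s)=\Phi(a+s^qw_0,0)$ for small $s$. In other words,
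$$f(a+rw_0)=h(a+rw_0)\qquad\text{for small }r\ge0. \tag{3}$$
In particular $h(a)=f(a)$. Because $a\notin S$, the germ of $h$ at $a$ does not depend on $W$. So (3) holds, with the same $h$, for a dense set of vectors $w_0$. Any $x^*\in\hat\partial f(a)$ satisfies $\langle x^*-\nabla h(a),w_0\rangle\le0$ for all of them, whence $x^*=\nabla h(a)$. ◇

**Theorem 12** *Let $f$ be continuous and $1$-subanalytic on an open set $U\subset\mathbb R^n$.*

*(i) The graph of $f$ is covered by the graphs of countably many analytic functions defined on open subsets of $\mathbb R^n$.*

*(ii) The set of Fréchet critical values of $f$ is countable.*

**Proof.** We use induction on $n$, the case $n=0$ being trivial. Over $U\setminus S$, both assertions follow from Lemma 11 and the analytic Sard theorem.

Cover $S\cap U$ by the images of countably many analytic embeddings $\phi$ of boxes of dimension less than $n$, each with an analytic left inverse near its image. The induction hypothesis applies to $f\circ\phi$. Composing with the left inverse gives (i). Since $0\in\hat\partial f(\phi(b))$ implies $0\in\hat\partial(f\circ\phi)(b)$, we also get (ii). ◇

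**Remark 2** If in addition $f$ is subdifferentially regular, then $\partial f=\hat\partial f$, and the lower critical values are countable. In particular, no $C^1$ function with the behavior of Whitney's example [20] is subanalytic on all curves.

### 3.3 Functions that are subanalytic on hypersurfaces

We first study a family of parallel slices. The main difficulty is that the hypothesis says nothing directly about the derivative of $f$ across a slice.

**Lemma 13** *Let $Q\subset\mathbb R^m$ be a closed cube, $I$ an open interval and $n=m+1\geq2$. Let $f$ be Lipschitz and $1$-subanalytic on a neighborhood of $Q\times I$, and assume that $f_t=f(\cdot,t)$ is subanalytic on $Q$ for each $t\in I$. Then there is a meager set $E\subset I$ such that $f$ takes only countably many values at its Clarke critical points in $\operatorname{int}Q\times(I\setminus E)$.*

The proof reaches limiting gradients along arcs, and deforms these arcs in finite-dimensional families. Jelonek and Kurdyka [14] used such families for the generalized critical values of polynomials.

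**Proof.** Write $\Omega=\Omega(f)\cap(\operatorname{int}Q\times I)$.

*Step 1: generic slices.* For each rational open box $W\subset\mathbb R^m\times\mathbb R^n$, the set
$$\{t:\ (y,\nabla f(y,t))\in W\text{ for some }y\text{ with }(y,t)\in\Omega\}$$
is open. Put its boundary in $E$. For $t\notin E$ and $y\in\operatorname{int}Q$ it follows that
$$\text{each }x^*\in Df(y,t)\text{ is a limit of }\nabla f(y_j,t),\text{ with }y_j\to y,\ (y_j,t)\in\Omega. \tag{4}$$
Since $Df(y,t)\ne\emptyset$, the set $\Omega$ is dense in such a slice.

A *chain* is a sequence $D_0,\dots,D_l$ of rational polydiscs in $\mathbb C^m$ in which consecutive members meet, $D_0$ is real, and $D_0\cap\mathbb R^m\subset Q$. Given a chain and an integer $L$, let $T$ be the set of $t$ for which $f_t$ continues along the chain by holomorphic functions $g_{i,t}$ on $D_i$, all bounded by $L$. By Montel's theorem $T$ is closed in $I$. Put its boundary in $E$.

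Let $t\in T\setminus E$, so that $t\in\operatorname{int}T$. We claim that $(y,t')\mapsto g_{i,t'}(y)$ extends holomorphically to a neighborhood of $D_i\times\{t\}$. For $i=0$, use Proposition 3 with $G$ a small disc about $t$, $B=G\cap\mathbb R$, and $A$ a small real box about a point $y_0\in D_0$ with $(y_0,t)\in\Omega$. To pass from $i$ to $i+1$, use it with $A$ a small polydisc in $D_i\cap D_{i+1}$, after shrinking $G$.

Let $\mathcal F$ be the family of restrictions of these extensions to rational polydiscs whose last factor is real, small enough that the extension agrees there with $g_{l,t'}(y)$ for real $t'$. Each member is determined by its chain and its domain, so $\mathcal F$ is countable. If two members are not identical on their common domain, their slices coincide for at most countably many $t$. Add these values to $E$.

We have obtained the following, for $t\notin E$.

> Every germ $g$ at a point $y\in\mathbb C^m$ that arises from $f_t$ by analytic continuation is the slice of a unique germ $\hat g$, at $(y,t)$, of a member of $\mathcal F$.

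By uniqueness, the same member of $\mathcal F$ serves for the nearby germs of $g$. If $y$ is real and $g$ is the germ of $f_t$, then $\hat g$ is the germ of $f$, as one sees by taking $l=0$.

*Step 2: charts.* Fix $t\notin E$. Apply Proposition 2 to $f_t$, and complexify at a point of $M$. This gives holomorphic maps $\pi$ and $g$ on a polydisc $D\subset\mathbb C^m$ centered at $0$. We have $g=f_t\circ\pi$ at real points, and $\det\pi'$ is a monomial times a nonvanishing function.

The set $D^*=\{b\in D:\det\pi'(b)\ne0\}$ is connected. For $b\in D^*$, let $g_b$ be the germ of $g\circ\pi^{-1}$ at $\pi(b)$, where $\pi$ is inverted near $b$. For real $b$ this is the germ of $f_t$, so Step 1 applies to every $g_b$. The map
$$p(b)=\nabla\hat g_b(\pi(b),t)\in\mathbb C^n$$
is holomorphic on $D^*$, and equals $\nabla f(\pi(b),t)$ for real $b$. Its first $m$ components form the vector $(\pi')^{-T}\nabla g$. They are therefore quotients of holomorphic functions on $D$ by a monomial.

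*Step 3: deforming an arc.* Let $\beta$ be an analytic arc germ at $s=0$ in $D\cap\mathbb R^m$ such that $\det\pi'(\beta(s))$ has finite order $\nu$. Put $\gamma=\pi\circ\beta$ and $N=2\nu+1$.

We first solve $\pi(b)=\gamma(s)+s^Nw$, by the argument of Tougeron's implicit function theorem [19]. For $b=\beta(s)+s^{\nu+1}\xi$, Taylor's formula gives
$$\pi(b)=\gamma(s)+s^{\nu+1}\pi'(\beta(s))\,\xi+s^{2\nu+2}R(s,\xi),$$
with $R$ holomorphic and $R(s,0)=0$. The matrix $A(s)=s^\nu\pi'(\beta(s))^{-1}$ is holomorphic, and it suffices to solve $\xi=A(s)(w-sR(s,\xi))$. The implicit function theorem yields a solution $b(s,w)$, holomorphic near $(0,0)$, with $b(s,0)=\beta(s)$. Since $b(s,w)-\beta(s)=O(s^{\nu+1})$, we have $b(s,w)\in D^*$ for small $s\ne0$.

Write $\gamma(s)=P(s)+s^N\omega(s)$, where $P$ is polynomial of degree at most $N$ and $\omega(0)=0$. Put $c(s,w)=b(s,w-\omega(s))$, so that
$$\pi(c(s,w))=P(s)+s^Nw,\qquad c(s,\omega(s))=\beta(s).$$
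Choose rational $\rho,\delta>0$ such that $c$ is holomorphic near $\{|s|\le2\rho,\ \|w\|\le\delta\}$ and takes values in $D^*$ there for $s\ne0$.

We now vary $\lambda_0=(P,t)$ among the pairs $\lambda=(P',t')$ with $\deg P'\le N$. On the compact set $\rho\le|s|\le2\rho$, $\|w\|\le\delta$, the germs $\hat g_{c(s,w)}$ have a common radius of convergence. Hence
$$\Phi(\lambda,s,w)=\hat g_{c(s,w)}\big(P'(s)+s^Nw,\ t'\big)$$
is holomorphic for $\rho<|s|<2\rho$, $\|w\|<\delta$, and $\lambda$ in a small real rational polydisc $\Lambda\ni\lambda_0$.

On some rational polydisc, $\Phi$ equals $F(P'(s)+s^Nw,t')$ with $F\in\mathcal F$. That polydisc, together with $F,N,\rho,\delta,\Lambda$, determines $\Phi$. Thus *only countably many functions $\Phi$ arise, as $t$, the chart and the arc vary.*

Let $\Phi^+$ be the sum of the terms of nonnegative degree in the Laurent expansion of $\Phi$ in $s$. Define
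$$Z=\{\lambda\in\Lambda\text{ real}:\ \Phi(\lambda,\cdot,\cdot)=\Phi^+(\lambda,\cdot,\cdot)\},\qquad e(\lambda)=\big(P'(0),\,t',\,\operatorname{Re}\Phi^+(\lambda,0,0)\big).$$
Then $Z$ is an analytic set and $e$ is an analytic map. As $\Phi(\lambda_0,s,w)=g(c(s,w))$ is holomorphic across $s=0$, we have
$$\lambda_0\in Z,\qquad e(\lambda_0)=\big(\gamma(0),\,t,\,f(\gamma(0),t)\big).$$

Let $\dot\lambda=(\dot P,\dot t)$ be the velocity at $\lambda_0$ of a smooth curve in $Z$. Differentiating $\Phi=\Phi^+$ along the curve gives
$$\big\langle p(c(s,w)),\,(\dot P(s),\dot t)\big\rangle=\partial_\lambda\Phi^+(\lambda_0,s,w)\,\dot\lambda,$$
where the pairing is complex bilinear. Both sides are holomorphic for $0<|s|<2\rho$, $\|w\|<\delta$, so the identity holds on that whole set. Substituting $w=\omega(s)$, we find for small $s\ne0$
$$\big\langle p(\beta(s)),\,(\dot P(s),\dot t)\big\rangle=\partial_\lambda\Phi^+(\lambda_0,s,\omega(s))\,\dot\lambda . \tag{5}$$

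*Step 4: the full gradient is meromorphic.* Write each of the countably many sets $Z$ as a countable union of analytic manifolds. Add to $E$ the critical values of $\lambda\mapsto t'$ on these manifolds. This countable enlargement completes the definition of $E$.

For $t\notin E$ we can now take $\dot t=1$ in (5). Then the last component $p_n(\beta(s))$ is meromorphic at $0$, because the other components are.

Apply this to $\beta(s)=(b_1,\dots,b_{i-1},s,b_{i+1},\dots,b_m)$, with the fixed coordinates real and nonzero. For each choice of these coordinates, the Laurent coefficients of $p_n$ in $b_i$ vanish below some index. By Baire's theorem, one index serves on an open set of real points. By the identity principle it serves everywhere. Doing this for each $i$, we obtain an integer $K$ such that
$$(b_1\cdots b_m)^K\,p(b)\quad\text{extends holomorphically to }D. \tag{6}$$

*Step 5: conclusion.* Let $a=(y,t)$ be Clarke critical, with $y\in\operatorname{int}Q$ and $t\notin E$. By Lemma 6, $0$ is a convex combination of vectors $x_0^*,\dots,x_n^*\in Df(a)$.

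Fix $i$, and take a sequence $y_j$ for $x_i^*$ as in (4). After a small perturbation, the $y_j$ are regular values of the uniformizing map $\pi$. Lift them to $M$ and pass to a convergent subsequence. In the chart centered at its limit, we obtain real points $b^j\in D^*$ with $b^j\to0$ and $p(b^j)\to x_i^*$. After another perturbation, all coordinates of $b^j$ are nonzero.

By (6), the graph of $p$ over the real points with nonzero coordinates is semianalytic near $(0,x_i^*)$. Curve selection gives an arc $\beta_i$ as in Step 3, with $\beta_i(0)=0$ and $p(\beta_i(s))\to x_i^*$ as $s\downarrow0$. Let $Z_i$, $e_i$ and $\lambda^i\in Z_i$ be the analytic set, map and base point attached to $\beta_i$.

Since $e_i(\lambda^i)=(a,f(a))$ for all $i$, the point $(\lambda^0,\dots,\lambda^n)$ belongs to the analytic set
$$Y=\{(\mu^0,\dots,\mu^n)\in Z_0\times\dots\times Z_n:\ e_0(\mu^0)=\dots=e_n(\mu^n)\}.$$
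Only countably many sets $Y$ occur. Fix for each a decomposition into countably many analytic manifolds, and write $(x,z)\in\mathbb R^n\times\mathbb R$ for the common value of the $e_i$.

Take a tangent vector at $(\lambda^0,\dots,\lambda^n)$ to a manifold of this decomposition, and let $(\dot x,\dot z)$ be its image. Letting $s\downarrow0$ in (5) gives $\langle x_i^*,\dot x\rangle=\dot z$ for every $i$. Taking the convex combination, we get $\dot z=0$. So $f(a)$ is a critical value of the analytic function $z$ on one of countably many manifolds. The analytic Sard theorem finishes the proof. ◇

**Theorem 14 (Morse-Sard theorem in category)** *Let $n\ge2$, and let $f:\mathbb R^n\to\mathbb R$ be locally Lipschitz and $(n-1)$-subanalytic. Then the set of Clarke critical values of $f$ is meager. Consequently $f$ is constant on every connected set of Clarke critical points, and in particular of lower critical points.*

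**Proof.** Let $h$ be one of the countably many functions of Theorem 12(i). It suffices to consider the Clarke critical points $a$ with $f(a)=h(a)$. Those with $\nabla h(a)=0$ give countably many values.

Cover $\{\nabla h\ne0\}$ by the interiors of countably many boxes $Q\times I$, each relatively compact in an analytic coordinate system whose last coordinate is $t=h$. Lemma 13 applies in each box. For a critical point $a$ in its interior, either $f(a)=h(a)$ belongs to the meager set $E$, or $f(a)$ belongs to the countable set given by the lemma.

Finally, the image of a connected set is an interval, and a nonempty meager interval is a point. ◇

Combining the examples with this theorem gives the classification.

**Theorem 15** *Let $n\ge2$ and $1\le k\le n$. A set $V\subset\mathbb R$ is the set of lower critical values of some locally Lipschitz $k$-subanalytic function on $\mathbb R^n$ if and only if:*

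*(i) $V$ is an $F_\sigma$ set, when $k\le n-2$;*

*(ii) $V$ is a meager $F_\sigma$ set, when $k=n-1$;*

*(iii) $V$ is countable, when $k=n$.*

*The same holds for Clarke critical values.*

**Proof.** The critical sets are closed, so their images are $F_\sigma$. Necessity in (ii) is Theorem 14. In (iii) it is [7, Theorem 14] for lower critical values and [8] for Clarke critical values.

Conversely, if $V$ is empty take $f(x)=x_1$. Otherwise write $V$ as a countable union of nonempty compact sets $C_l$, nowhere dense in case (ii) and singletons in case (iii). For each $l$ there is a $k$-subanalytic function $x_1-b_l(x)$ with set of critical values $C_l$, where the $b_l$ have compact supports and a common Lipschitz constant. In cases (i) and (ii), these come from Theorem 9 and Lemma 8. In case (iii), with $C_l=\{c\}$, take $b_l(x)=\varphi(x-ce_1)$.

Translating $b_l$ in the direction $e_2$ does not change the critical values. We may thus make the supports disjoint and locally finite. Then $f(x)=x_1-\sum_lb_l(x)$ has the required properties. ◇

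**Remark 3** A meager $F_\sigma$ set can have a complement of measure zero. For $k=n-1$, the category form of the Sard property is therefore true, while its measure form fails completely.

**Remark 4** Theorem 12 needs only continuity, and the examples belong to the continuous class considered in [7]. Theorem 14, however, uses the Lipschitz hypothesis, through Lemma 6. We have not determined whether its conclusion holds for the lower critical values of merely continuous $(n-1)$-subanalytic functions.
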